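\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\lessapprox}

\begin{document}
\title{Minimax estimation of a stochastic intervention effect in time series data:\\ How much does feedback cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policies such as heat alerts are evaluated from daily records, which raises the following question: how accurately can an effect be estimated from one time series, when the propensity score is unknown and earlier treatments and outcomes influence later confounders? We answer it for the same-day effect of multiplying the odds of treatment by a fixed $\delta\ne1$. We assume unconfoundedness, bounded outcomes, and a propensity score and outcome regressions that are H\"older functions of $d$ covariates, of known orders $\alpha$ and $\beta$. We also assume that the covariates have a conditional density, given the past, that is bounded above and below. Overlap, stationarity and the Markov property are not assumed. First, we show that the minimax error from $T$ days is $T^{-1/2}+T^{-\kappa}$ up to logarithmic factors, where $\kappa=\alpha/d+\gamma/(d+2\alpha+2\gamma)$ and $\gamma=\min(\alpha,\beta)$. For $\beta\ge\alpha$, the threshold for root-$T$ estimation is $\alpha=d/\sqrt8$. It lies strictly between the value $d/4$ familiar from independent samples and the value $d/2$ required by the usual product-rate condition. Second, we attain this rate with an estimator that corrects each block of days using later days. Third, we show that the lower bound persists under feedback so weak that the data cannot be told apart from an independent sample. Fourth, we show that three independent sites with common nuisance functions permit root-$T$ estimation whenever $\alpha+\gamma>d/2$.

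\medskip\noindent\emph{Key words:} Higher-order estimation; Incremental propensity score; Minimax rate; Multi-site time series; Time-varying confounding.
\end{abstract}

\section{Introduction}
Time series studies are a main source of evidence on the health effects of environmental policies. To evaluate heat alerts, Wu and others (2021) combined the potential outcome framework of Bojinov and Shephard (2019) with the incremental interventions of Kennedy (2019). Their estimand multiplies the daily odds of an alert by a constant, so it remains meaningful on days when an alert is almost impossible. Their theory requires a known or correctly specified parametric propensity score. Their application learns that score nonparametrically, and they left open the theory of influence-function-based estimation in this setting.

A nonparametric theory faces three challenges. First, there is feedback: today's treatment and outcome may change the distribution of covariates on any later day. Second, without a mixing condition one series cannot be divided into independent folds, and the most accurate estimators for independent data rely on such folds. Third, existing lower bounds for independent data do not show whether feedback causes a real loss of information.

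Much is known when observations are independent. For treatment means with overlap and for related functionals, higher-order estimators attain the root-$n$ rate when the average smoothness of the two nuisance functions exceeds $d/4$, and this threshold cannot be lowered (Robins and others, 2008, 2009). Double cross-fitting with undersmoothing can reach the same threshold (Newey and Robins, 2018; McClean and others, 2024). For a single series, van der Laan and Malenica (2018) and Yu and others (2026) developed first-order semiparametric inference. With equally smooth nuisance functions, the product-rate condition behind first-order methods asks for smoothness above $d/2$. Feedback has been studied most closely in linear models. Mikusheva and S{\o}lvsten (2023) showed that it biases least squares with many controls, and they corrected the bias when feedback is linear and lasts finitely many periods. Khamaru and others (2021) and Lin and others (2023) gave lower bounds for linear regression under adaptive designs. These results do not say where between $d/4$ and $d/2$ the threshold for a time series lies.

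In this paper, we find that threshold for the same-day incremental effect. We keep the standard conditions of the independent theory, namely H\"older nuisance functions and a covariate density bounded above and below, but let the density depend on the entire past in an unknown way. The minimax exponent is then
\[
\min\Big\{\frac12,\ \frac{\alpha}{d}+\frac{\gamma}{d+2\alpha+2\gamma}\Big\},\qquad\gamma=\min(\alpha,\beta),
\]
where $\alpha$ and $\beta$ are the smoothness of the propensity score and of the outcome regressions. Root-$T$ estimation is possible if $4\alpha(\alpha+\gamma)>d^2$ and impossible if $4\alpha(\alpha+\gamma)<d^2$. To our knowledge, neither direction was known. Higher-order correction therefore does help in a single series with feedback, although it recovers only part of what it gains in an independent sample.

Several ingredients come from earlier work. The second-order expansion follows Robins and others (2008), and the use of separate undersmoothed fits follows Newey and Robins (2018). Our local weights adapt the decorrelating recursion of Deshpande and others (2018), whose contraction is that of the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Priors built from bumps with random signs are standard (Robins and others, 2009), and the importance of rough covariate densities is recognized for independent data (Robins and others, 2008; Hou and Li, 2026). The new elements are an ordering of the fits in time that limits the harm feedback can do, and a covariate process that uses small bumps to cancel, day by day, the evidence for large ones.

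In Section~2, we introduce the notation. In Section~3, we define the estimand and state the minimax rate. In Section~4, we construct the estimator and give the matching lower bound. In Section~5, we treat multi-site time series, and in Section~6 we discuss limitations. Complete proofs are in the Supplementary Materials at the end of the paper.

\section{Set up}
\subsection{Mathematical Notations}
On day $t=1,\ldots,T$ we observe, in this order, covariates $X_t\in[0,1]^d$, a treatment $W_t\in\{0,1\}$ and an outcome $Y_t\in[0,1]$. Let $\mathcal H_t$ denote the history through day $t$, which is trivial for $t\le0$. Let $\F_t$ consist of $\mathcal H_{t-1}$ and $X_t$. The potential outcome under a treatment path $w_{1:t}$ is $Y_t(w_{1:t})$. We fix an odds ratio $\delta>0$ with $\delta\ne1$.

For $s>0$, the H\"older norm $\|f\|_s$ is the maximum of the supremum norms of the partial derivatives of order less than $s$, including order zero, and the $(s+1-\lceil s\rceil)$-H\"older seminorms of those of order $\lceil s\rceil-1$. The letters $c,C$ denote positive constants that depend only on $\delta$ and on the parameters of the model below. Their values may change between occurrences.

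\subsection{Motivating Example}
In a heat alert study, $W_t$ indicates an alert and $Y_t$ is a daily mortality or hospitalization rate. The covariates may include the heat index and continuous measures of vulnerability or of pressure on health services. An alert can change behavior and the state of the population, and hence the covariates for the rest of the summer. We do not model this process. We use only the fact that the covariates retain some randomness, however well the past is known.

\section{Causal Estimand and Identification}
\subsection{Causal Estimand on the Observed Path}
Suppose that the past is left as observed and that the odds of treatment on day $t$ are multiplied by $\delta$. Let $\tau_t$ be the mean of the resulting potential outcome, given $\F_t$. Our estimand is $\bar\tau=T^{-1}\sum_{t=1}^T\tau_t$, the duration-$0$ estimand of Wu and others (2021). Subtracting the observed mean outcome gives the effect of the intervention, with an additional error of order $T^{-1/2}$.

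\subsection{Assumptions and Identification}
\begin{assumption}[Consistency and unconfoundedness]
Potential outcomes do not depend on future treatments, $Y_t=Y_t(W_{1:t})$, and $W_t$ is independent of $Y_t(W_{1:t-1},w)$ given $\F_t$, for $w=0,1$.
\end{assumption}

\begin{assumption}[Smoothness]
There are functions $p,\mu_0,\mu_1$ with values in $[0,1]$ such that $\Pr(W_t=1\mid\F_t)=p(X_t)$ and $\E(Y_t\mid\F_t,W_t=w)=\mu_w(X_t)$ for all $t$. For given $\alpha,\beta>0$ and $L\ge1$, we have $\|p\|_\alpha\le L$ and $\|\mu_w\|_\beta\le L$.
\end{assumption}
The propensity score may equal $0$ or $1$ on part of the covariate space, so overlap is not required.

\begin{assumption}[Noisy feedback]
For a given $\Lambda>1$ and integer $q\ge1$, and for all $t$, the conditional law of $X_t$ given $\mathcal H_{t-q}$ has a density with values in $[1/\Lambda,\Lambda]$.
\end{assumption}
This density is unknown. It may be discontinuous, change every day, and depend on arbitrarily distant treatments and outcomes. A similar condition defines smoothed adversaries in online learning (Rakhlin and others, 2011). The lag $q$ permits lagged continuous covariates. For example, three consecutive values of the heat index satisfy Assumption~3 with $q=3$ if each has a conditional density bounded above and below.

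Let $\mathcal P$ be the set of laws satisfying Assumptions 1--3, and put $\gamma=\min(\alpha,\beta)$. Define
\[
R_t=\delta W_t+1-W_t,\qquad \rho=\delta p+1-p,\qquad \nu=\delta p\mu_1+(1-p)\mu_0,\qquad b=\nu/\rho .
\]
The intervention treats with probability $\delta p/\rho$. Averaging the two outcome regressions with this probability gives $\tau_t=b(X_t)$. Moreover,
\[
\E(R_t\mid\F_t)=\rho(X_t),\qquad \E(R_tY_t\mid\F_t)=\nu(X_t),\qquad \|\rho\|_\alpha+\|\nu\|_\gamma\le C,
\]
and $\rho$ lies between $1$ and $\delta$. The influence function values
\[
\varphi_t=R_t\{Y_t-b(X_t)\}/\rho(X_t)
\]
are bounded martingale differences.

\subsection{The Minimax Rate}
Set
\begin{equation}\label{exponents}
\eta=\frac{\gamma}{d+2\alpha+2\gamma},\qquad \kappa=\frac\alpha d+\eta,\qquad \omega=\frac{1-2\eta}{d}.
\end{equation}

\begin{theorem}[Minimax rate]\label{main}
For all sufficiently large $T$,
\[
c\{T^{-1/2}+T^{-\kappa}(\log T)^{-9}\}\le\inf_{\hat\tau}\sup_{P\in\mathcal P}\E_P|\hat\tau-\bar\tau|\le C\{T^{-1/2}+T^{-\kappa}(\log T)^C\}.
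\]
In particular, the minimax risk has order $T^{-1/2}$ if $4\alpha(\alpha+\gamma)>d^2$, and is polynomially larger if $4\alpha(\alpha+\gamma)<d^2$.
\end{theorem}

The proof is in Section~S.4. Table~\ref{tab} compares the resulting conditions. With five covariates and $\alpha=\beta=2$, the product-rate condition fails, yet root-$T$ estimation is possible. With three covariates and $\alpha=\beta=1$, the best exponent from one series is $10/21$, although independent data would allow $1/2$.

\begin{table}[ht]\centering
\caption{Conditions for a root-sample-size rate. The first row is the usual requirement that $\|\hat p-p\|(\|\hat p-p\|+\|\hat\mu-\mu\|)=o(T^{-1/2})$ for rate-optimal learners.}\label{tab}
\begin{tabular}{lll}\toprule
Setting & Condition & When $\beta\ge\alpha$\\\midrule
Product-rate condition & $\alpha\gamma>d^2/4$ & $\alpha>d/2$\\
One series (Theorem~\ref{main}, sharp) & $\alpha(\alpha+\gamma)>d^2/4$ & $\alpha>d/\sqrt8$\\
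At least three independent sites (Theorem~\ref{sites}) & $(\alpha+\gamma)^2>d^2/4$ & $\alpha>d/4$\\\bottomrule
\end{tabular}
\end{table}

The exponent has an informal explanation. A second-order correction at bandwidth $h$ leaves an approximation error $h^{\alpha+\gamma}$ and contains local noise of size $(Th^d)^{-1/2}$. Later covariates can react to that noise. Since they must keep visiting every cube of side about $T^{-1/d}$, reweighting can undo their reaction down to that scale. Within such a cube the propensity score still varies by $T^{-\alpha/d}$. The resulting error is
\[
h^{\alpha+\gamma}+T^{-\alpha/d}(Th^d)^{-1/2},
\]
and both terms equal $T^{-\kappa}$ at $h=T^{-\omega}$.

\section{Estimation and Inference}
\subsection{Weighted Estimation}\label{est}
We first describe a local fit on a block of $m$ consecutive days. Its weights may depend on current and earlier covariates, but not on later ones. Ordinary local polynomial weights do not have this property.

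Let $\ell$ be the smallest power of $2$ with $m\ell^d\ge\log^2m$, and partition $[0,1]^d$ into dyadic cubes $J$ of side $\ell$, called cells. Let $\phi$ be the vector of monomials of degree less than $\alpha$, multiplied by a constant so that $\|\phi\|\le1$ on $[0,1]^d$. For a cell with lower corner $x_J$, put $\phi_J(x)=\phi\{(x-x_J)/\ell\}1(x\in J)$. Start each matrix $G_J$ at the identity. On every $q$th day $t$ of the block, find the cell $J$ containing $X_t$, set
\begin{equation}\label{weights}
a_t(x)=\phi_J(X_t)^\top G_J\,\phi_J(x),\qquad\text{and then update}\quad G_J\leftarrow G_J-\phi_J(X_t)\phi_J(X_t)^\top G_J .
\end{equation}
On other days set $a_t=0$. The fits from this block are
\[
\hat\rho(x)=\sum_ta_t(x)R_t,\qquad\hat\nu(x)=\sum_ta_t(x)R_tY_t .
\]
They have small bias and large variance. To smooth them, let $\Pi_h$ be the $L^2$ projection onto functions that are polynomials of degree less than $\alpha$ on each dyadic cube of side $h$. All bandwidths are rounded down to powers of $2$. We fix $m_0$ large enough that, for $m\ge m_0$, every bandwidth below is at least $\ell$.

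Next, we divide the series into evaluation blocks. Start at $t=m_0$. As long as $m=\min\{t,\lfloor(T-t)/3\rfloor\}$ is at least $m_0$, form the block $I=\{t+1,\ldots,t+m\}$ and increase $t$ by $m$. This produces $O(\log T)$ blocks and leaves at most $4m_0$ days at the two ends. For each $I$, let $I_0$ be the preceding $m$ days, $I_1$ the following $m$ days, and $I_2$ the $m$ days after $I_1$. Write $\hat\rho_j,\hat\nu_j$ for the fits from $I_j$. The estimator has three steps.
\begin{enumerate}
\item[1)] Let $\tilde\rho$ be $\Pi_{h_\alpha}\hat\rho_0$ truncated to the interval between $1$ and $\delta$, and let $\tilde b$ be $\Pi_{h_\gamma}\hat\nu_0/\tilde\rho$ truncated to $[0,1]$. Here $h_s=m^{-1/(2s+d)}$. For $t\in I$, put $Z_t=R_t\{Y_t-\tilde b(X_t)\}$.
\item[2)] With $h=m^{-\omega}$, estimate the regression of this residual by $g=\Pi_h\hat\nu_1-\tilde b\,\Pi_h\hat\rho_1$.
\item[3)] For $t\in I$, with all functions evaluated at $X_t$, compute
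\begin{equation}\label{estimator}
\hat b_t=\tilde b+\frac{Z_t}{\tilde\rho}-\frac{(\Pi_h\hat\rho_2-\tilde\rho)Z_t+(\hat\rho_2-\Pi_h\hat\rho_2)\,g}{\tilde\rho^{\,2}} .
\end{equation}
\end{enumerate}
On the remaining days put $\hat b_t=Y_t$. The estimator is $\hat\tau=T^{-1}\sum_t\hat b_t$.

The first two terms of \eqref{estimator} form the ordinary influence-function-based estimator, and the last term corrects its bias. The order of the blocks matters. Covariates in a later block can respond to noise in every earlier block, so the smoother function $\rho$ is fitted last.

\subsection{Statistical Inference}
\begin{theorem}[Linear expansion and asymptotic normality]\label{upper}
For all sufficiently large $T$,
\[
\sup_{P\in\mathcal P}\E_P\Big|\hat\tau-\bar\tau-\frac1T\sum_{t=1}^T\varphi_t\Big|\le C(\log T)^C\,(T^{-\kappa}+T^{-1/2-\eta}).
\]
Suppose also that $\kappa>1/2$ and that $T^{-1}\sum_t\E(\varphi_t^2\mid\F_t)\to V$ in probability, for a constant $V>0$. Then $\sqrt T(\hat\tau-\bar\tau)\to\mathcal N(0,V)$ in distribution. Moreover, $\hat V=T^{-1}\sum_t Z_t^2/\tilde\rho(X_t)^2$, summed over the evaluation blocks, converges in probability to $V$.
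\end{theorem}
The proof is in Sections~S.1 and S.2. Under these conditions, the Wald interval $\hat\tau\pm1.96(\hat V/T)^{1/2}$ has asymptotic coverage $95\%$.

\subsection{Limits of Inference}
One might hope to test for feedback and use a method for independent data when none is found. The next result rules this out. Write $\Delta_T=T^{-\kappa}(\log T)^{-9}$.

\begin{theorem}[Undetectable feedback]\label{lower}
Suppose $\kappa\le1/2$. There is a law $P_0\in\mathcal P$ under which the days are independent and identically distributed, $X_t$ is uniform, and $\bar\tau$ equals a constant $b_0$. For all sufficiently large $T$, there is also a finite family of laws in $\mathcal P$, with uniform mixture $\bar P$, such that:
\begin{enumerate}
\item[(i)] under each law, the density of $X_t$ given $\mathcal H_{t-1}$ is within $C/\log T$ of $1$;
\item[(ii)] the laws of the data under $\bar P$ and $P_0$ are within total variation distance $CT^{-2}$;
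\item[(iii)] $\bar P(|\bar\tau-b_0|\ge c\Delta_T)\ge1/2-o(1)$.
\end{enumerate}
Consequently, for large $T$, every estimator has error at least $c\Delta_T/2$ with probability at least $1/5$ under some law in $\mathcal P$. Every interval with $95\%$ coverage throughout $\mathcal P$ has length at least $c\Delta_T$ with $P_0$-probability at least $1/3$.
\end{theorem}
The proof is in Section~S.3. In the construction, the propensity score tends to $1/2$ uniformly, so the loss is unrelated to poor overlap. When $\beta>\alpha$, the outcome regressions are even known. The last assertion shows that protection against feedback is costly also when the data really are independent.

If $\beta\le\alpha$ and $p$ is restricted to $[\epsilon,1-\epsilon]$ for a fixed $\epsilon\in(0,1/2)$, Theorem~\ref{main} also holds for the average treatment effect $T^{-1}\sum_t(\mu_1-\mu_0)(X_t)$. The changes are given in Section~S.4.

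\section{Multi-site Time Series}
\subsection{Assumptions and Identification}
Suppose now that $N$ sites are each observed for $T$ days, and write $n=NT$.

\begin{assumption}[Independent sites]
The sites are independent. Each satisfies Assumptions 1--3 with the same $p,\mu_0,\mu_1$ and the same $\Lambda,q$.
\end{assumption}
The covariate process and its feedback may differ from site to site. The pooled estimand is $\bar\tau^N=n^{-1}\sum_{i,t}b(X_{i,t})$.

\subsection{Estimation and Inference}
Assume $N\ge3$ and $\alpha+\gamma>d/2$. Divide the sites into three groups as evenly as possible, and concatenate each group into one series. Each series has at least $2m$ days, where $m=\lfloor n/10\rfloor$. To evaluate one series, let $I_0$ and $I_1$ be its successor's first and second blocks of $m$ days, taking the three series in cyclic order. Let $I_2$ be the first $m$ days of the remaining series.

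Follow the steps in Section~\ref{est} with two changes. Take $h=m^{-\omega'}$ for a fixed $\omega'$ with $1/(2\alpha+2\gamma)<\omega'<1/d$, and replace the unsmoothed value $\hat\rho_2(X_t)$ in \eqref{estimator} by $R_t$. Let $\hat\tau^N$ be the average of the resulting values over all $n$ days.

\begin{theorem}[Three independent sites]\label{sites}
Under Assumption~4, if $N\ge3$ and $\alpha+\gamma>d/2$, then for all sufficiently large $n$,
\[
\E\Big|\hat\tau^N-\bar\tau^N-\frac1n\sum_{i,t}\varphi_{i,t}\Big|\le Cn^{-1/2-c}.
\]
Here $c,C$ may also depend on $\omega'$. In particular, $\E|\hat\tau^N-\bar\tau^N|\le Cn^{-1/2}$.
\end{theorem}
The proof is in Section~S.5. Suppose that $\beta\ge\alpha$ and $d/4<\alpha<d/\sqrt8$. By Theorems~\ref{main} and \ref{sites}, three independent sites observed for $T$ days are then polynomially more informative, in the minimax sense, than one site observed for $3T$ days. The reason is that covariates at one site cannot react to noise at another.

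\section{Discussion}
We have determined the minimax exponent for a same-day incremental effect in a single time series with smooth nuisance functions and noisy feedback. The same balance of two errors governs both the estimator and the lower bound. Under our assumptions, the ability of covariates to remember the past changes the exponent even when their conditional densities are almost uniform.

Several limitations remain. First, we treat interventions of duration zero. Longer interventions involve regressions on future outcomes, whose smoothness depends on the covariate process that we have left unspecified. Second, our estimator uses $\alpha$, $\beta$ and $q$. The bounds differ by logarithmic factors, and we do not decide whether the exact root-$T$ rate holds when $\kappa=1/2$. Third, Assumption~3 excludes discrete arguments of the nuisance functions, such as yesterday's alert. Such variables may still influence the continuous covariates. Fourth, the least favorable covariate process has long memory, and our lower bound is not claimed for rapidly mixing submodels. Fifth, Theorem~\ref{sites} requires common nuisance functions and leaves open the case of two sites. Finally, the results are asymptotic, and we have not studied numerical performance or reanalyzed the heat alert data.

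\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands: exact randomization tests and trading. \emph{Journal of the American Statistical Association} 114, 1665--1682.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{International Conference on Machine Learning}.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association} 114, 645--656.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

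Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Mikusheva, A. and S{\o}lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Rakhlin, A., Sridharan, K. and Tewari, A. (2011). Online learning: stochastic, constrained, and smoothed adversaries. \emph{Advances in Neural Information Processing Systems} 24.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

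Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications} 15, 262--278.

van der Laan, M. J. and Malenica, I. (2018). Robust estimation of data-dependent causal effects based on observing a single time-series. arXiv:1809.00734.

Wu, X., Weinberger, K. R., Wellenius, G. A., Dominici, F. and Braun, D. (2021). Assessing the causal effects of a stochastic intervention in time series data: are heat alerts effective in preventing deaths and hospitalizations? arXiv:2102.10478.

Yu, S., Chen, Y., Du, J.-H. and Li, G. (2026). Semiparametric inference for dynamic causal effects from observational time series. arXiv:2609.27531.
\par\endgroup

\section*{Supplementary Materials}
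\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S.1\quad Properties of the Local Fits}
Write $U\la v$ if $|U|\le C(\log m)^Cv$ outside an event of probability at most $C\exp(-c\log^2m)$. This relation is preserved by finite sums and products, and by maxima over polynomially many terms with common constants. Note that $\ell^{-d}\le m$ and $m\ell^d\la1$.

We repeatedly use the following inequality. Suppose that $\epsilon_t$ is $\mathcal H_t$-measurable, $|\epsilon_t|\le C$ and $\E(\epsilon_t\mid\F_t)=0$, and that $z_t$ is $\F_t$-measurable. By Hoeffding's lemma, $\exp(\theta\sum z_t\epsilon_t-C\theta^2\sum z_t^2)$ is a supermartingale for every real $\theta$. Hence, if $S$ is known before the first summand,
\begin{equation}\label{mart}
\Pr\Big(\Big|\sum z_t\epsilon_t\Big|>yS,\ \sum z_t^2\le S^2\Big)\le2e^{-cy^2}.
\end{equation}
Thus $\sum z_t^2\la S^2$ implies $\sum z_t\epsilon_t\la S$.

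The projection $\Pi_h$ has a symmetric kernel $K_h$, bounded by $Ch^{-d}$, that vanishes unless its two arguments lie in the same dyadic cube of side $h$. On that cube it is a sum of a bounded number of products of rescaled orthonormal polynomials. It follows that $\|\Pi_hf\|_\infty\le C\|f\|_\infty$. By Taylor's theorem, $\|\Pi_hf-f\|_\infty\le Ch^s\|f\|_s$ for $0<s\le\alpha$.

\begin{lemma}\label{local}
Let $(f,s)$ be $(\rho,\alpha)$ or $(\nu,\gamma)$, and let $\hat f$ be the corresponding fit from a block of $m\ge m_0$ days.
\begin{enumerate}
\item[(a)] Among any fixed $11m$ or fewer consecutive days, the largest number of covariates in a cell is $\la1$. The largest number in a dyadic cube of side $h\ge\ell$ is $\la mh^d$.
\item[(b)] We can write $\hat f-f=D+E$, where $\|D\|_\infty\la\ell^s$ and the following holds. For every finite signed measure $\sigma$ determined by the history before the block,
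\[
\int E\,d\sigma\la\Big\{\sum_J|\sigma|(J)^2\Big\}^{1/2}.
\]
In particular, if $\max_J|\sigma|(J)\la S$, then $\int D\,d\sigma\la Sm\ell^s$ and $\int E\,d\sigma\la S\sqrt m$.
\item[(c)] For dyadic $h\ge\ell$, $\|\Pi_h\hat f-f\|_\infty\la h^s+(mh^d)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split the days into residue classes modulo $q$. Within a class, each day falls in $J$ with conditional probability at most $\Lambda\ell^d$, given the earlier days of that class. The count $n_J$ in the class therefore satisfies $\E e^{n_J}\le\exp(Cm\ell^d)\le\exp(C\log^2m)$. Apply Markov's inequality and take a union over classes and cells. A cube of side $h$ consists of $(h/\ell)^d\le mh^d$ cells.

(b) Since $\|\phi_J\|\le1$, every vector $v$ satisfies
\begin{equation}\label{contract}
\|v-\phi_J(X_t)\phi_J(X_t)^\top v\|^2\le\|v\|^2-\{\phi_J(X_t)^\top v\}^2 .
\end{equation}
Let $G_J^*$ be the final value of $G_J$. Telescoping \eqref{contract} and \eqref{weights} gives, for $x\in J$,
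\begin{equation}\label{reproduce}
\sum_ta_t(x)^2\le1,\qquad\sum_ta_t(x)\phi_J(X_t)=\phi_J(x)-G_J^*\phi_J(x).
\end{equation}
Updates occur $q$ days apart, so the matrix entering the update on day $t$ is $\mathcal H_{t-q}$-measurable. By Assumption~3 and the linear independence of the monomials,
\[
\E\{\phi_J(X_t)\phi_J(X_t)^\top\mid\mathcal H_{t-q}\}\succeq c\ell^d\,\mathrm{Id}.
\]
Applying \eqref{contract} to each column yields $\E\|G_J^*\|_F^2\le C(1-c\ell^d)^{\lfloor m/q\rfloor}\le C\exp(-c\log^2m)$. Hence $\max_J\|G_J^*\|_F\la\ell^s$.

Let $\epsilon_t$ be $R_t-\rho(X_t)$ or $R_tY_t-\nu(X_t)$, as appropriate, and put
\[
D(x)=\sum_ta_t(x)f(X_t)-f(x),\qquad E(x)=\sum_ta_t(x)\epsilon_t .
\]
On $J$, Taylor's theorem gives $f=\theta_J^\top\phi_J+O(\ell^s)$ with $\|\theta_J\|\le C$. By \eqref{reproduce},
\[
|D(x)|\le C\|G_J^*\|_F+C\ell^s\Big\{1+\sum_t|a_t(x)|\Big\}.
\]
Only days with $X_t\in J$ contribute to the sum. Part (a) and the Cauchy--Schwarz inequality show that the sum is $\la1$, uniformly in $x$. This proves the bound on $D$.

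The coefficient $\int a_t\,d\sigma$ is $\F_t$-measurable, and $a_t$ is supported on the cell containing $X_t$. By Minkowski's inequality and \eqref{reproduce}, $\sum_t(\int a_t\,d\sigma)^2\le\sum_J|\sigma|(J)^2$. Now apply \eqref{mart}. The last assertion follows because there are at most $m$ cells.

(c) We have $\|\Pi_hf-f+\Pi_hD\|_\infty\la h^s$. Each rescaled polynomial coefficient of $\Pi_hE$ is the integral of $E$ against a fixed density bounded by $Ch^{-d}$ on one cube of side $h$. By (b), it is $\la(\ell/h)^{d/2}\la(mh^d)^{-1/2}$. There are at most $Cm$ coefficients.
\end{proof}

\subsection*{S.2\quad Proof of Theorem~\ref{upper}}
Fix an evaluation block $I$ of length $m$, and write $\Pi=\Pi_h$ and $r_s=m^{-s/(2s+d)}$. From \eqref{exponents},
\begin{equation}\label{balance}
(mh^d)^{-1/2}\asymp m^{-\eta},\qquad h^{\alpha+\gamma}\asymp m^{-\kappa},\qquad h^\alpha+h^\gamma+r_\alpha+r_\gamma\le Cm^{-\eta}.
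\end{equation}
Put $u=\tilde\rho^{-2}$, $e=\rho(b-\tilde b)=\nu-\tilde b\rho$, and $\xi_t=Z_t-e(X_t)$. The pilots are computed before $I$, so the $\xi_t$ are bounded martingale differences. Truncation cannot increase the pilot errors. Lemma~\ref{local}(c) therefore gives
\begin{equation}\label{pilots}
\|\tilde\rho-\rho\|_\infty\la r_\alpha,\qquad\|\tilde b-b\|_\infty\la r_\gamma,\qquad\|g-e\|_\infty+\|g\|_\infty\la m^{-\eta}.
\end{equation}

Direct expansion verifies the identity
\begin{equation}\label{identity}
b=\tilde b+e/\tilde\rho-u(\rho-\tilde\rho)e+u(\rho-\tilde\rho)^2(b-\tilde b).
\end{equation}
Subtract it from \eqref{estimator} and write $\hat\rho_2=\rho+(\hat\rho_2-\rho)$. With functions evaluated at $X_t$, we obtain $\hat b_t-b-\varphi_t=U_{1t}-U_{2t}-U_{3t}-U_{4t}$, where
\begin{align*}
U_{1t}&=(\xi_t/\tilde\rho-\varphi_t)-u(\Pi\rho-\tilde\rho)\xi_t,&
U_{2t}&=u(\rho-\tilde\rho)^2(b-\tilde b),\\
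U_{3t}&=u(\rho-\Pi\rho)(g-e),&
U_{4t}&=u\{(Z_t-g)\,\Pi(\hat\rho_2-\rho)+g\,(\hat\rho_2-\rho)\}.
\end{align*}
We bound the four sums over $I$ in turn.

\emph{First term.} We have
\begin{equation}\label{first}
\xi_t/\tilde\rho-\varphi_t=(1/\tilde\rho-1/\rho)R_t(Y_t-b)+(b-\tilde b)(R_t-\rho)/\tilde\rho .
\end{equation}
Thus $U_{1t}$ is a sum of three bounded martingale differences with $\F_t$-measurable coefficients that are uniformly $\la m^{-\eta}$. By \eqref{mart}, $\sum U_{1t}\la m^{1/2-\eta}$.

\emph{Second term.} By \eqref{pilots}, $\sum U_{2t}\la mr_\alpha^2r_\gamma$. If $\alpha\le d/2$, then $r_\alpha^2\le m^{-\alpha/d}$. Otherwise $r_\alpha^2\le m^{-1/2}$. Since $r_\gamma\le m^{-\eta}$, in either case $\sum U_{2t}\la m^{1-\kappa}+m^{1/2-\eta}$.

\emph{Third term.} We show that, for any function $v$ known before $I_1$ with $\|v\|_\infty\la h^\alpha$,
\begin{equation}\label{third}
\sum_{t\in I}v(X_t)(g-e)(X_t)\la mh^{\alpha+\gamma}+\sqrt m\,h^\alpha .
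\end{equation}
Decompose
\[
g-e=\{(\Pi\nu-\nu)-\tilde b(\Pi\rho-\rho)\}+\Pi(\hat\nu_1-\nu)-\tilde b\,\Pi(\hat\rho_1-\rho).
\]
The expression in braces is $O(h^\gamma)$ and contributes $\la mh^{\alpha+\gamma}$. The next term contributes $\int(\hat\nu_1-\nu)\,d\sigma$, where $\sigma$ has density $y\mapsto\sum_{t\in I}v(X_t)K_h(X_t,y)$. This measure is known before $I_1$. By Lemma~\ref{local}(a), its density is uniformly $\la mh^\alpha$, so $\max_J|\sigma|(J)\la h^\alpha$. Lemma~\ref{local}(b) bounds the contribution by $mh^\alpha\ell^\gamma+\sqrt m\,h^\alpha$. The last term is treated in the same way, with $v\tilde b$ in place of $v$. This proves \eqref{third}. Taking $v=u(\rho-\Pi\rho)$ gives $\sum U_{3t}\la m^{1-\kappa}+m^{1/2-\eta}$.

\emph{Fourth term.} We have $\sum U_{4t}=\int(\hat\rho_2-\rho)\,d\sigma$, where $\sigma$ is now the sum of point masses $u(X_t)g(X_t)$ at $X_t$, $t\in I$, and a measure with density
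\[
y\mapsto\sum_{t\in I}u(X_t)\xi_tK_h(X_t,y)+\sum_{t\in I}u(X_t)(e-g)(X_t)K_h(X_t,y).
\]
This measure is known before $I_2$. By Lemma~\ref{local}(a) and \eqref{pilots}, the second sum is uniformly $\la m^{1-\eta}$. Each rescaled polynomial coefficient of the first sum is a martingale. It has $\la mh^d$ nonzero terms, each bounded by $Ch^{-d}$. By \eqref{mart}, the first sum is uniformly $\la h^{-d}(mh^d)^{1/2}\asymp m^{1-\eta}$. The point masses in any cell have total variation $\la m^{-\eta}$. Hence $\max_J|\sigma|(J)\la m^{-\eta}$, and Lemma~\ref{local}(b) gives
\[
\sum U_{4t}\la m^{1-\eta}\ell^\alpha+m^{1/2-\eta}\la m^{1-\kappa}+m^{1/2-\eta}.
\]

\emph{Conclusion.} By \eqref{reproduce}, all fits are bounded by $C\sqrt m$. The error in a block is therefore always at most $Cm^C$, and the exceptional events contribute at most a constant to its expectation. Since $\eta<1/2$, each block has expected absolute error at most $C(\log T)^C(T^{1-\kappa}+T^{1/2-\eta})$. There are $O(\log T)$ blocks and a bounded number of remaining days. This proves the first assertion.

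If $\kappa>1/2$, the remainder is $o_p(T^{-1/2})$. The $\varphi_t$ are bounded, so the martingale central limit theorem applies when their average conditional variance converges to $V$ (Hall and Heyde, 1980, Corollary~3.1). Also, $|Z_t/\tilde\rho-\varphi_t|\le C(\|\tilde b-b\|_\infty+\|\tilde\rho-\rho\|_\infty)$. Summing \eqref{pilots} over the blocks gives $\hat V-T^{-1}\sum\varphi_t^2=o_p(1)$. Finally, $T^{-1}\sum\{\varphi_t^2-\E(\varphi_t^2\mid\F_t)\}$ has variance at most $C/T$. \qed

\subsection*{S.3\quad Proof of Theorem~\ref{lower}}
Throughout this section $T$ is sufficiently large. Since $\kappa\le1/2$, we have $\alpha<d/2$. We specify only the law of the observed data. Generating the variables sequentially from independent random inputs gives potential outcomes that satisfy Assumption~1.

\paragraph{Step 1: perturbations at two scales.}
Let $k$ be the smallest power of $2$ that is at least $3\log T$, and let $h$ be $T^{-\omega}$ rounded down to a power of $2$. Set
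\[
\ell=\tfrac14(\mathrm e^2kT)^{-1/d},\qquad\varepsilon=(\ell/h)^\alpha,\qquad A=k^{-4}h^\alpha,\qquad B=k^{-4}h^\gamma .
\]
Then $\varepsilon\le1/2$, $A\le B$, $h\le1/k$ and $Th^d\ge1$. The relation $h^{\alpha+\gamma}\asymp T^{-\alpha/d}(Th^d)^{-1/2}$ and the inequality $\alpha/d<1/2$ imply
\begin{equation}\label{room}
y_0:=2B\sqrt{Th^d}\le Ck^{-7/2}\varepsilon\le k^{-3}\varepsilon .
\end{equation}

Partition the slab $S=[0,1/k)\times[0,1]^{d-1}$ into cubes $Q$ of side $h$. Let $\chi_Q$ be a rescaling of a fixed smooth function with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ on the central cube of side $h/2$. Let $\theta_z(x)=\theta(x/\ell-z)$, $z\in\mathbb Z^d$, be a smooth nonnegative partition of unity, with $\theta$ supported in $(-1,1)^d$. The set $N(x)=\{z:\theta_z(x)>0\}$ has at most $2^d$ elements. For signs $\lambda_Q,\zeta_z\in\{-1,1\}$, define
\[
F(x)=\sum_Q\chi_Q(x)\Big\{\lambda_Q+\varepsilon\sum_z\zeta_z\theta_z(x)\Big\}.
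\]
Only finitely many signs are involved. We have $|F|\le2$ everywhere, $F=0$ outside $S$, and $|F|\ge1/2$ on the central cubes. For $s\in\{\gamma,\alpha\}$,
\[
\|F\|_s\le C(h^{-s}+\varepsilon\ell^{-s})\le Ch^{-s}.
\]
Thus $\|AF\|_\alpha$ and $\|BF\|_\gamma$ are $O(k^{-4})$.

Given $\F_t$, let $(W_t,Y_t)$ have probability mass function
\[
p_0(w,y)\{1+F(X_t)\psi(w,y)\},
\]
with $p_0$ and $\psi$ chosen as follows.

If $\beta\le\alpha$, let $p_0$ be uniform on $\{0,1\}^2$ and $\psi=A(2w-1)+B(2y-1)$. Then
\begin{equation}\label{nuisance}
p=\frac{1+AF}2,\qquad\mu_w=\frac12+\frac{BF}{2\{1+(2w-1)AF\}} .
\end{equation}
If $\beta>\alpha$, let $p_0$ be uniform on $\{(0,0),(1,1)\}$ and $\psi=A(2w-1)$. Then $A=B$, the propensity score is as in \eqref{nuisance}, and $\mu_w=w$.

In both cases Assumption~2 holds, $\psi$ has mean zero under $p_0$, and $|\psi|\le2B$. With $\vartheta=(\delta-1)/(\delta+1)\ne0$, substitution in the definition of $b$ gives
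\begin{equation}\label{gap}
b=b_0+c_\delta B\Big(F-\frac{\vartheta AF^2}{1+\vartheta AF}\Big).
\end{equation}
Here $(b_0,c_\delta)=(1/2,1/2)$ in the first case and $(\delta/(\delta+1),\,2\delta/(\delta+1)^2)$ in the second. Let $P_0$ be the law with $F=0$ and independent uniform covariates.

\paragraph{Step 2: the covariate process.}
We maintain the following objects, all determined by the observed history: a number $M_Q$ for each cube, a partition of the indices $z$ into clusters $\mathcal C$, and a function $v_{\mathcal C}(\lambda,\zeta_{\mathcal C})$ for each cluster. We will arrange that the likelihood ratio of the data so far, relative to $P_0$, is
\begin{equation}\label{factor}
\mathcal L(\lambda,\zeta)=\prod_Q(1+M_Q\lambda_Q)\prod_{\mathcal C}v_{\mathcal C}(\lambda,\zeta_{\mathcal C}),\qquad\E_\zeta v_{\mathcal C}=1\ \text{ for every }\lambda .
\end{equation}
The symbol $\E_\zeta$ denotes the average over uniform signs. Initially $M_Q=0$, all clusters are singletons, and $v_{\mathcal C}=1$.

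For a point $x$, let $\bar x\in S$ be obtained by reducing its first coordinate modulo $1/k$, and let $Q$ be the cube containing $\bar x$. Let $v_x$ be the product of the functions of all clusters that meet $N(\bar x)$, and put
\[
v_x^*=\prod_{z\in N(\bar x)}(1-\zeta_zM_Q/\varepsilon).
\]
Both $v_x$ and $v_x^*$ have $\zeta$-average $1$. Under the law indexed by $(\lambda,\zeta)$, the next covariate has density
\begin{equation}\label{density}
\pi(x)=\begin{cases}v_x^*/v_x,&x\in S,\\[2pt](k-v_x^*/v_x)/(k-1),&x\notin S.\end{cases}
\end{equation}
The $k$ points with the same $\bar x$ have average density $1$, so $\pi$ integrates to $1$. Positivity is checked in Step~3.

After observing the covariate $x$, the treatment and the outcome, merge all clusters that meet $N(\bar x)$. We say that the merged cluster has absorbed this day, together with all days absorbed by its parts. The likelihood ratio is multiplied by $\pi(x)\{1+F(x)\psi\}$. There are two cases.

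If $x\notin S$, then $F(x)=0$. Leave all $M_Q$ unchanged and give the merged cluster the function
\begin{equation}\label{outside}
v_x\pi(x)=(kv_x-v_x^*)/(k-1).
\end{equation}

If $x\in S$, then $v_x\pi(x)=v_x^*$. Under the weight $v_x^*$, each $\zeta_z$ with $z\in N(x)$ has mean $-M_Q/\varepsilon$. Since $\sum_z\theta_z(x)=1$,
\[
\E_\zeta[v_x^*\{1+F(x)\psi\}]=1+\chi_Q(x)\psi\,(\lambda_Q-M_Q).
\]
Give the merged cluster the function
\begin{equation}\label{inside}
\frac{v_x^*\{1+F(x)\psi\}}{1+\chi_Q(x)\psi\,(\lambda_Q-M_Q)},\qquad\text{and then update}\quad M_Q\leftarrow M_Q+\chi_Q(x)\psi\,(1-M_Q^2).
\end{equation}
Because $\lambda_Q^2=1$, we have $(1+M_Q\lambda_Q)(\lambda_Q-M_Q)=\lambda_Q(1-M_Q^2)$. Thus \eqref{factor} is preserved in both cases.

We stop this construction as soon as some $|M_Q|$ exceeds $k^{-2}\varepsilon$ or some cluster has absorbed at least $k$ days. All later covariates are drawn uniformly and independently of the past.

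\paragraph{Step 3: bounds on the densities.}
Let $n_{\mathcal C}$ be the number of days absorbed by $\mathcal C$, and put $H_{\mathcal C}=\log(1+\|v_{\mathcal C}-1\|_\infty)$. We claim that, until stopping,
\begin{equation}\label{induct}
H_{\mathcal C}\le C_1k^{-2}n_{\mathcal C}(1-1/k)^{-n_{\mathcal C}}
\end{equation}
for a constant $C_1$. This is true initially. Before stopping, $\|v_x^*-1\|_\infty\le Ck^{-2}$ and $|\psi|\le k^{-2}$. The quantity $H$ is subadditive under products. For \eqref{outside}, use the inequality $\log(1+ay+z)\le a\log(1+y)+z$, valid for $a\ge1$ and $y,z\ge0$. It shows that the new value of $H$ is at most $(1-1/k)^{-1}$ times the sum of the merged values, plus $Ck^{-2}$. For \eqref{inside}, the new value is at most $Ck^{-2}$. These two bounds prove \eqref{induct} by induction.

At most $2^d$ clusters meet $N(\bar x)$, and each has absorbed fewer than $k$ days. Hence $\|v_x-1\|_\infty\le C/k$. It follows from \eqref{density} that $|\pi-1|\le C/k$, for every history and every choice of signs. This proves (i). It also proves Assumption~3 with $q=1$, and hence with every $q$, for any fixed $\Lambda>1$.

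\paragraph{Step 4: indistinguishability.}
Let $\bar P$ be the mixture over uniform $(\lambda,\zeta)$, and let $\mathcal E$ be the event that the construction has not stopped by day $T$. Averaging \eqref{factor} first over $\zeta$ and then over $\lambda$ gives exactly $1$. The laws of the data under $\bar P$ and $P_0$ therefore coincide on $\mathcal E$. Their total variation distance is at most $P_0(\mathcal E^c)$.

Under $P_0$, each $M_Q$, frozen after stopping, is a martingale. Its increments are bounded by $2B\le y_0$ and are nonzero with conditional probability at most $h^d$. An increment $\Delta$ thus satisfies
\[
\E(\mathrm e^{\pm\Delta/y_0}\mid\text{past})\le1+4B^2h^d/y_0^2=1+1/T .
\]
By the maximal inequality, $|M_Q|$ exceeds $ky_0$ at some time with probability at most $2\mathrm e^{1-k}$. There are at most $T$ cubes. In view of \eqref{room}, the first stopping condition has probability at most $2\mathrm e\,T\mathrm e^{-k}$.

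For the second condition, link days $s$ and $t$ if $\|\bar X_s-\bar X_t\|_\infty<2\ell$. The days absorbed by a cluster form a connected graph. Under $P_0$ the points $\bar X_t$ are independent and uniform on $S$, so a given tree on $k$ days is present with probability at most $\{k(4\ell)^d\}^{k-1}$. By Cayley's formula, the probability that any such tree is present is at most
\[
\binom Tk k^{k-2}\{k(4\ell)^d\}^{k-1}\le(\mathrm eT)^k(\mathrm e^2T)^{-(k-1)}=\mathrm e^2T\mathrm e^{-k}.
\]
Since $k\ge3\log T$, we conclude that $P_0(\mathcal E^c)\le CT^{-2}$. This proves (ii).

\paragraph{Step 5: separation.}
Consider the map that reverses all signs $(\lambda,\zeta)$ and replaces each $(W_t,Y_t)$ by $(1-W_t,1-Y_t)$. It reverses $F$ and $\psi$ and preserves $p_0$. By induction, it reverses every $M_Q$ and preserves the values of the cluster functions, the covariate densities and the stopping time. It therefore preserves the joint law of the signs and the data. In particular, $\bar F=T^{-1}\sum_tF(X_t)$ has a symmetric distribution, and $\vartheta\bar F\le0$ with probability at least $1/2$.

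The central cubes have total volume $2^{-d}/k$. By (ii) and Chebyshev's inequality under $P_0$, they contain at least a fraction $2^{-d-1}/k$ of the covariates with $\bar P$-probability $1-o(1)$. When both events occur, the linear and quadratic terms in the average of \eqref{gap} do not have opposite signs. Hence
\[
|\bar\tau-b_0|\ge cAB/k\ge cT^{-\kappa}(\log T)^{-9},
\]
which proves (iii).

Fix $c$ as in (iii). By (ii) and the triangle inequality, every estimator satisfies
\[
P_0(|\hat\tau-b_0|\ge c\Delta_T/2)+\bar P(|\hat\tau-\bar\tau|\ge c\Delta_T/2)\ge1/2-o(1).
\]
This gives the assertion about estimators. An interval with $95\%$ coverage throughout $\mathcal P$ contains both $b_0$ and $\bar\tau$ with $\bar P$-probability at least $0.9-o(1)$. By (iii), its length is at least $c\Delta_T$ with $\bar P$-probability at least $0.4-o(1)$. By (ii), the same holds under $P_0$. \qed

\subsection*{S.4\quad Proof of Theorem~\ref{main}}
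The upper bound follows from Theorem~\ref{upper} and $\E|T^{-1}\sum\varphi_t|\le CT^{-1/2}$.

For the lower bound of order $T^{-1/2}$, take independent uniform covariates, $p=1/2$, and independent Bernoulli outcomes with constant mean $1/2$ or $1/2+T^{-1/2}/4$. The two laws have Kullback--Leibler divergence at most $1/4$, and their estimands differ by $T^{-1/2}/4$. Le Cam's two-point bound applies. If $\kappa>1/2$, this bound dominates $\Delta_T$. Otherwise Theorem~\ref{lower} supplies the second term. Finally, rearranging \eqref{exponents} shows that $\kappa-1/2$ has the same sign as $4\alpha(\alpha+\gamma)-d^2$. \qed

For the average treatment effect with $\beta\le\alpha$ and $p\in[\epsilon,1-\epsilon]$, apply the estimator twice, with $R_t=W_t$ and with $R_t=1-W_t$, truncating $\tilde\rho$ to $[\epsilon,1]$. In these two cases $b=\mu_1$ and $b=\mu_0$. Sections~S.1 and S.2 apply unchanged, because $\rho\ge\epsilon$, $\|\rho\|_\alpha\le C$ and $\|\nu\|_\gamma\le C$. For the lower bound, \eqref{nuisance} gives
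\[
\mu_1-\mu_0=-\frac{ABF^2}{1-A^2F^2},
\]
so Step~5 gives the same separation. The two-point bound is obtained by perturbing $\mu_1$ alone.

\subsection*{S.5\quad Proof of Theorem~\ref{sites}}
By independence of the sites, each concatenated series satisfies Assumptions~2 and 3, also conditionally on the other two series. Call the evaluation series $I$. It has at most $11m$ days. Use the notation of Section~S.2, with the new bandwidth $h$. Since $0<\omega'<1/d$, Lemma~\ref{local}(c) shows that
\[
\|\tilde\rho-\rho\|_\infty+\|\tilde b-b\|_\infty+\|\Pi\hat\rho_2-\rho\|_\infty+\|g-e\|_\infty+\|g\|_\infty\la m^{-c}.
\]
By \eqref{identity}, the modified value $\hat b_t$ satisfies
\begin{align*}
\hat b_t-b-\varphi_t={}&\{(\xi_t/\tilde\rho-\varphi_t)-u(\Pi\hat\rho_2-\tilde\rho)\xi_t-ug(R_t-\rho)\}\\
&-u(\rho-\tilde\rho)^2(b-\tilde b)+u(\Pi\hat\rho_2-\rho)(g-e).
\end{align*}

Condition on the two training series. By \eqref{first} and \eqref{mart}, the expression in braces sums to $\la m^{1/2-c}$.

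The next term sums to $\la mr_\alpha^2r_\gamma$. Put $x=\alpha/d$ and $y=\gamma/d$, so that $0<y\le x$ and $x+y>1/2$. We claim that
\[
\frac{2x}{1+2x}+\frac y{1+2y}>\frac12 .
\]
If $y\ge1/4$, then $x>1/4$ and the claim follows by monotonicity. If $y<1/4$, the inequality $x>1/2-y$ shows that the first fraction exceeds $1/2-y/(2-2y)$, and the second fraction is at least $y/(2-2y)$. Hence this term also sums to $\la m^{1/2-c}$.

For the last term, write $\hat\rho_2-\rho=D+E$ as in Lemma~\ref{local}, so that
\[
\Pi\hat\rho_2-\rho=(\Pi\rho-\rho+\Pi D)+\Pi E .
\]
The function in parentheses is uniformly $\la h^\alpha$ and depends only on the series containing $I_2$. Condition on that series and on $I$. Then $v=u(\Pi\rho-\rho+\Pi D)$ is known before $I_1$, and \eqref{third} bounds its contribution by $mh^{\alpha+\gamma}+\sqrt m\,h^\alpha$. This is $O(m^{1/2-c})$ by the choice of $\omega'$.

The contribution of $\Pi E$ is $\int E\,d\sigma$, where $\sigma$ has density $\sum_{t\in I}u(X_t)(g-e)(X_t)K_h(X_t,\cdot)$. This measure is determined by the other two series and satisfies $\max_J|\sigma|(J)\la m^{-c}$. Conditioning on those series, Lemma~\ref{local}(b) gives $\int E\,d\sigma\la m^{1/2-c}$.

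Pass to expectations as in Section~S.2, sum over the three evaluation series, and absorb the logarithms by decreasing $c$. The final assertion follows because the $\varphi_{i,t}$, ordered by site and then by day, are bounded martingale differences. \qed

\end{document}
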